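# A SHORT PROOF OF THE POSTERIOR CONVERGENCE RATE FOR MIXTURES OF TRIANGULAR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** McVinish, Rousseau and Mengersen showed that the posterior distribution from a Dirichlet mixture of triangular densities converges at the minimax rate, up to a factor $\log n$, for Hölder regularity at most two. A short, self-contained proof of this theorem is given. It uses no tests, covering numbers, Kullback-Leibler neighbourhoods or small ball probabilities. The argument is also applied to mixtures with a random partition.

## 1. Introduction

Mixtures of triangular distributions were proposed as priors on $[0,1]$ by Perron and Mengersen (2001). Their asymptotic behaviour was studied by McVinish, Rousseau and Mengersen (2005), referred to below as MRM, whose main result on estimation is an adaptive, nearly minimax rate of convergence.

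Take a partition $0=x_0<\dots<x_k=1$ and put $x_{-1}=0$, $x_{k+1}=1$. Write $\Delta_j$ for the triangular density on $[x_{j-1},x_{j+1}]$ with mode $x_j$. The mixtures $p=\sum_{j=0}^k w_j\Delta_j$ are exactly the continuous densities that are linear between the knots, and

$$p(x_j)=\frac{2w_j}{x_{j+1}-x_{j-1}}. \tag{1.1}$$

There are two kinds of prior, both with $k$ random.

- **Type I.** The knots are $x_j=j/k$ and the weights are random.
- **Type II.** The knots are random, $w_0=w_k=1/(2k)$, and the other weights equal $1/k$.

The rate theorem, Theorem 2.6 of MRM, concerns Type I. Its proof rests on the general theory of Ghosal, Ghosh and van der Vaart (2000), in the form given by Ghosal (2001). That route needs tests against Hellinger balls, an entropy bound, a small ball estimate for the Dirichlet distribution, and a deviation bound for the marginal likelihood. Related rates are given by Scricciolo (2007) for polygons and by Shen and Ghosal (2015) for splines.

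Several simplifications of the general theory are known. Zhang (2006) and Walker, Lijoi and Prünster (2007) avoid tests, but keep a covering of the model and a Kullback-Leibler condition on the prior. Coverings can be avoided by raising the likelihood to a fractional power (Walker and Hjort, 2001; Martin, Hong and Walker, 2012), but this changes the posterior. Bariletto and Walker (2026) replace entropy conditions by control of the likelihood ratio, and obtain consistency.

We use the fact that a Type I likelihood is a polynomial in the weights with nonnegative coefficients. As Cover and Ordentlich (1996) showed in their work on universal portfolios, such a polynomial is bounded by an explicit multiple of its Dirichlet average. The marginal likelihood therefore dominates every individual likelihood, up to a known factor, *for every sample*. We apply this bound twice, to an approximation of the true density and to its competitor, and take the geometric mean. What remains is a Hellinger affinity. This step replaces all four ingredients listed above.

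Section 2.1 completes the proof of the rate theorem, with a stronger bound on the posterior probability than the original. Section 2.2 treats the Type II companion, Theorem 2.9 of MRM, after supplying a hypothesis missing from its statement. The goodness-of-fit results of MRM are not reproved.

## 2. Convergence rates of the posterior distributions

The observations $Y^n=(Y_1,\dots,Y_n)$ are independent with density $p_0$, and $E_0$ denotes expectation under this law. For $y\in[0,1]^n$ and a prior $\pi$, put

$$p^{(n)}(y)=\prod_{i=1}^n p(y_i),\qquad m(y)=\int p^{(n)}(y)\,\pi(dp),\qquad \Pi(B\mid y)=\int_B\frac{p^{(n)}(y)}{m(y)}\,\pi(dp).$$

Inequalities between these functions are meant to hold at every $y$. Let

$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \chi^2(p,q)=\int\frac{(p-q)^2}{q}=\int\frac{p^2}{q}-1 .$$

Then $h^2\le\chi^2$ and $\|p-q\|_1\le 2h(p,q)$. The symbol $d$ denotes either $h$ or the $L_1$ distance.

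The Hölder class $\mathcal H(\beta,L)$ consists of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the number of components.

**Lemma 2.1.** *Let $q$ be a positive density, $G$ a measurable set of densities, and $0<R\le R'$. Suppose that $q^{(n)}\le Rm$, and that $p^{(n)}\le R'm$ for all $p\in G$. Then, for every $\epsilon>0$,*

$$\Big(E_0\,\Pi\big(h(p,q)>\epsilon\mid Y^n\big)\Big)^2\le e^{n\chi^2(p_0,q)}\Big(R'e^{-n\epsilon^2/2}+R\,\pi(G^c)\Big).$$

*Proof.* For $p\in G$ the two hypotheses give $\sqrt{p^{(n)}q^{(n)}}\le R'm$. Hence

$$\int\frac{p^{(n)}q^{(n)}}{m}\le R'\int\sqrt{p^{(n)}q^{(n)}}=R'\Big(1-\frac{h^2(p,q)}2\Big)^n\le R'e^{-nh^2(p,q)/2}.$$

For every $p$ the integral on the left is at most $R$. Put $\Phi(y)=\Pi(h(p,q)>\epsilon\mid y)$. Integrating over $\{p:h(p,q)>\epsilon\}$ with respect to $\pi$ gives

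$$\int\Phi\,q^{(n)}\le R'e^{-n\epsilon^2/2}+R\,\pi(G^c).$$

Finally, the Cauchy-Schwarz inequality and $\Phi^2\le\Phi$ give

$$\Big(\int\Phi\,p_0^{(n)}\Big)^2\le\big(1+\chi^2(p_0,q)\big)^n\int\Phi\,q^{(n)}.\qquad\square$$

### 2.1. Type I mixtures

The domination required in Lemma 2.1 comes from the moments of the Dirichlet distribution. The following comparison of monomials is that of Cover and Ordentlich (1996), written for general parameters.

**Lemma 2.2.** *Let $p_w=\sum_{j=0}^kw_j\Delta_j$ and let $W$ have the Dirichlet$(\alpha_0,\dots,\alpha_k)$ distribution. Put $S=\sum_j\alpha_j$ and $\alpha_*=\min(1,\alpha_0,\dots,\alpha_k)$. For every probability vector $w$,*

$$p_w^{(n)}\le (en)^S\,(n/\alpha_*)^{k+1}\,\mathbb E\,p_W^{(n)}.$$

*Proof.* For fixed $y$, the product $p_w^{(n)}(y)$ is a nonnegative combination of monomials $\prod_jw_j^{n_j}$ with $\sum_jn_j=n$. It suffices to prove the inequality for each of them.

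Write $(\alpha)_r=\alpha(\alpha+1)\cdots(\alpha+r-1)$, with $(\alpha)_0=1$. Since $(\alpha)_r\ge\alpha\,(r-1)!$ for $r\ge1$, we have $(\alpha_j)_r\ge(\alpha_*/n)\,r!$ for $0\le r\le n$. Also $(S)_n/n!\le\prod_{i=1}^n(1+S/i)\le(en)^S$. Therefore

$$\mathbb E\prod_jW_j^{n_j}=\frac{\prod_j(\alpha_j)_{n_j}}{(S)_n}\ge\frac{(\alpha_*/n)^{k+1}}{(en)^S}\cdot\frac{\prod_jn_j!}{n!}.$$

The last fraction is at least $\prod_jw_j^{n_j}$, because a multinomial probability is at most one. $\square$

We can now prove the main theorem. Put

$$\gamma=\min(\beta,2),\qquad \epsilon_n=n^{-\gamma/(2\gamma+1)}\log n .$$

**Theorem 2.3** (MRM, Theorem 2.6). *Let $p_0\in\mathcal H(\beta,L)$ satisfy $p_0(x)\ge ax(1-x)$, where $\beta,L,a>0$. Consider a Type I prior such that, for some positive constants and all $k\ge1$,*

- *$b_1e^{-\beta_1k}\le\pi(k)\le b_2e^{-\beta_2k}$;*
- *given $k$, the weights have a Dirichlet distribution with parameters in $[(k+1)^{-b},A]$.*

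*Then there is a constant $M$ such that, for all large $n$,*

$$E_0\,\Pi\big(d(p,p_0)>M\epsilon_n\mid Y^n\big)\le\exp\big(-n^{1/(2\gamma+1)}\log n\big). \tag{2.1}$$

*In particular, for every $H>0$ the left side is eventually at most $n^{-H}$. Both $M$ and the threshold for $n$ in (2.1) depend only on $\beta,L,a$ and the prior.*

MRM ask for the Dirichlet parameters to be bounded. Our condition includes any fixed positive upper and lower bounds. It also includes the parameters $4/(k+1)$ of their simulations. With an upper bound alone the conclusion is false; see Appendix 3.

*Proof.* We may assume $\beta\le2$. Indeed, for $\beta>2$ the Taylor polynomial of $p_0$ at $0$ has $L_1$ norm at most $1+L$. This bounds its coefficients, and hence $p_0''$, in terms of $\beta$ and $L$.

*Approximation.* Let $\ell=\lceil n^{1/(2\beta+1)}\rceil$ and $\delta=L\ell^{-\beta}$. The linear interpolant of $p_0$ at the points $j/\ell$ is within $\delta$ of $p_0$. For $\beta\le1$ this holds because its values are averages of values of $p_0$ on the same interval. For $\beta>1$ it holds because its slope is a value of $p_0'$ on that interval.

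Add $\delta$ to the interpolant and call the result $g$, so that

$$\max(p_0,\delta)\le g\le p_0+2\delta .$$

With $s=\int g\le1+2\delta$, the function $q=g/s$ is a positive Type I mixture with $k=\ell$. Expanding the square shows that $\int(g-p_0)^2/g=s-2+\int p_0^2/g$. Thus

$$\chi^2(p_0,q)=s\int\frac{(g-p_0)^2}{g}-(s-1)^2\le4s\delta^2\int_0^1\frac{dx}{\max\{ax(1-x),\delta\}}\le C\ell^{-2\beta}\log n .$$

*Domination.* We have $m\ge\pi(k)\,\mathbb E\,p_W^{(n)}$ for each $k$. By Lemma 2.2, for $n\ge2$ every Type I mixture with $k\le n$ satisfies

$$p^{(n)}\le b_1^{-1}e^{\beta_1k}\big\{(en)^A\,n\,(k+1)^b\big\}^{k+1}m\le n^{Ck}m .$$

Let $G_K$ be the set of mixtures with $k\le K$, and note that $n\ell^{-2\beta}\le\ell$. We may now fix $c,C$ so that, for large $n$ and all integers $K\in[\ell,n]$,

$$n\chi^2(p_0,q)\le C\ell\log n,\qquad q^{(n)}\le n^{C\ell}m, \tag{2.2}$$

$$\pi(G_K^c)\le e^{-cK},\qquad p^{(n)}\le n^{CK}m\quad\text{for }p\in G_K. \tag{2.3}$$

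*Conclusion.* Choose

$$K=\big\lceil(2C+3)\,c^{-1}\ell\log n\big\rceil,\qquad \epsilon^2=2(2C+3)\,\frac{K\log n}{n}.$$

Then $K\in[\ell,n]$ for large $n$, and $\epsilon=O(\epsilon_n)$. Lemma 2.1 gives

$$\Big(E_0\,\Pi\big(h(p,q)>\epsilon\mid Y^n\big)\Big)^2\le n^{2CK}e^{-n\epsilon^2/2}+n^{2C\ell}e^{-cK}\le2n^{-3\ell}\le n^{-2\ell}.$$

Since $h^2(p_0,q)\le\chi^2(p_0,q)\le\epsilon^2$, the inequality $h(p,q)\le\epsilon$ implies $d(p,p_0)\le4\epsilon$. This proves (2.1). $\square$

By convexity of the $L_1$ distance and of $h^2$, the posterior mean $\hat p$ satisfies $E_0\,d(\hat p,p_0)=O(\epsilon_n)$.

REMARK: With no lower bound on $p_0$, the same calculation gives $\chi^2(p_0,q)\le4s\delta$. The choice $\ell=\lceil n^{1/(\gamma+1)}\rceil$ then yields the rate $n^{-\gamma/(2\gamma+2)}\log n$, which is the slower rate noted by MRM for that case.

### 2.2. Type II mixtures

The last step of the preceding proof used only (2.2) and (2.3). For Type II mixtures we obtain these by comparing neighbouring partitions, in the manner of the analysis of universal portfolios by Blum and Kalai (1999). The two elementary facts about partitions that are needed are proved in Appendices 1 and 2. We call the differences $x_j-x_{j-1}$ *gaps*.

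**Theorem 2.4** (compare MRM, Theorem 2.9). *Let $p_0\in\mathcal H(\beta,L)$ satisfy $p_0\ge a>0$. Consider a Type II prior such that, for some positive constants and all large integers $t$,*

(i) *$e^{-c_1t\log t}\le\pi(k>t)\le e^{-c_2t\log t}$;*

(ii) *$\pi(x_j-x_{j-1}<t^{-b}\mid k)\le e^{-rt}$ for $1\le j\le k\le t$;*

(iii) *$\pi(\max_j|x_j-\xi_j|\le t^{-3}\mid k=t)\ge e^{-c_3t\log t}$ for every partition $\xi$ with $t$ gaps, all at least $t^{-2}$.*

*Then (2.1) holds for some $M$ and all large $n$.*

Conditions (i) and (ii) are those of MRM, with the range of $k$ made explicit. A lower bound of the kind (iii) is used in their proof, which treats $\beta\le2$, but is absent from their statement. Appendix 3 shows that it cannot simply be omitted. Conditions (ii) and (iii) hold, for example, when the partition is uniform among those with all gaps at least $k^{-4}$.

*Proof.* We may assume $\beta\le2$, and also $b\ge2$, since increasing $b$ preserves (ii). Let $\ell=\lceil n^{1/(2\beta+1)}\rceil$.

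For $t\le n$, let $\mathcal S_t$ be the set of partitions with $k\le t$ and all gaps at least $t^{-b}$. Put $\tau=t^{-2b}/(3n^2)$, and divide $\mathcal S_t$ into cells according to the values of $k$ and of the integers $\lfloor x_j/\tau\rfloor$. There are at most $t(1+1/\tau)^t\le n^{C_1t}$ cells. Integrating the inequality of Lemma 4.1 over a cell $B$ gives

$$\pi(B)\,p^{(n)}\le e\,m\qquad\text{for }p\in B. \tag{2.4}$$

Let $G_K$ be the union of the cells of $\mathcal S_K$ with prior mass at least $n^{-(C_1+1)K}$. By (i) and (ii),

$$\pi(G_K^c)\le e^{-c_2K\log K}+Ke^{-rK}+n^{-K}.$$

Together with (2.4), this proves (2.3).

By (i) there is a fixed integer $D$ with $\pi(\ell<k\le D\ell)\ge\frac12e^{-c_1\ell\log\ell}$ for large $n$. By (iii) and Lemma 4.2, the members of $\mathcal S_{D\ell}$ with $\|p-p_0\|_\infty\le C\ell^{-\beta}$ therefore have prior mass at least $n^{-C_2\ell}$. One of them, say $q$, lies in a cell of mass at least $n^{-(C_2+C_1D)\ell}$. For large $n$ we have $q\ge a/2$, so $\chi^2(p_0,q)=O(\ell^{-2\beta})$. With (2.4), this proves (2.2).

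The last step of the proof of Theorem 2.3 now applies. $\square$

## 3. Discussion

The usual proof of a posterior rate treats the numerator and denominator of Bayes' formula separately, the first by tests or coverings and the second by prior mass near the truth. For Type I mixtures the deterministic inequality $p^{(n)}\le n^{Ck}m$ serves both purposes. As it has no exceptional samples, the bound in expectation needs no separate large deviation argument. For Type II mixtures a count of cells remains, because the prior on the partition is not specified, but tests are again unnecessary.

Lemmas 2.1 and 2.2 make no use of the triangular shape. They apply to Dirichlet mixtures of any fixed component densities, including histograms, Bernstein polynomials and normalised B-splines. In each case what remains is to find one mixture that is close to $p_0$ in $\chi^2$ divergence.

## 4. Appendix

Nothing in this section is needed for the proof of Theorem 2.3. We write $p_x$ for the Type II mixture with partition $x$.

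### 4.1. Appendix 1: Neighbouring partitions

**Lemma 4.1.** *Let $x,x'$ be partitions with the same $k\le n$ and all gaps at least $s$. If $\max_j|x_j-x_j'|\le\tau=s^2/(3n^2)$, then $p_x^{(n)}\le e\,p_{x'}^{(n)}$.*

*Proof.* Since $1/k\le2w_j\le1$, formula (1.1) shows that both densities take values in $[1/k,1/s]$. It also gives $|p_x(x_j)-p_{x'}(x_j')|\le2\tau/s^2$, and shows that the slopes of $p_x$ are at most $1/s^2$ in absolute value.

Let $\phi$ be the piecewise linear map sending each $x_j'$ to $x_j$. It moves no point by more than $\tau$, and $p_x\circ\phi-p_{x'}$ is linear between the points $x_j'$. Hence

$$\|p_x-p_{x'}\|_\infty\le\|p_x-p_x\circ\phi\|_\infty+\|p_x\circ\phi-p_{x'}\|_\infty\le3\tau/s^2=n^{-2}.$$

As $p_{x'}\ge1/n$, we obtain $p_x\le(1+1/n)\,p_{x'}$. Multiplying over the observations finishes the proof. $\square$

### 4.2. Appendix 2: An approximating partition

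MRM place the knots at the quantiles of $p_0$. At the two endpoints this can leave an error of order $1/k$, which is too large when $\beta>1$. We remove it by shifting alternate knots.

**Lemma 4.2.** *Let $p_0\in\mathcal H(\beta,L)$, with $\beta\le2$ and $p_0\ge a>0$. For large $k$ there is a partition $\xi$ such that every partition $x$ with $\max_j|x_j-\xi_j|\le k^{-3}$ has all gaps at least $k^{-2}$ and satisfies $\|p_x-p_0\|_\infty\le Ck^{-\beta}$.*

*Proof.* Let $Q$ be the quantile function of $p_0$. Its derivative $Q'=1/(p_0\circ Q)$ is bounded away from zero and infinity and has Hölder regularity $\beta$. With $\sigma=\min(\beta,1)$, the numbers

$$u=Q'(0)/k-Q(1/k),\qquad v=1-Q'(1)/k-Q(1-1/k)$$

are $O(k^{-1-\sigma})$. Define

$$\xi_j=Q(j/k)+u\,(1-j/k)\,\mathbf 1\{j\text{ odd}\}+v\,(j/k)\,\mathbf 1\{k-j\text{ odd}\}.$$

Then $\xi_0=0$ and $\xi_k=1$. For large $k$ the gaps of $\xi$ and of $x$ lie between $c/k$ and $C/k$. We claim that

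$$x_{j+1}-x_{j-1}=2w_j\,Q'(j/k)+O(k^{-1-\beta}),\qquad 0\le j\le k.$$

Note that $k^{-3}$ and $(|u|+|v|)/k$ are both $O(k^{-1-\beta})$. For $j=0$ and $j=k$ the claim then follows from the choice of $u$ and $v$. For the other $j$, the indices $j\pm1$ have the same parity, so their shifts differ by at most $2(|u|+|v|)/k$. The claim follows on integrating $Q'$ over $[(j-1)/k,(j+1)/k]$; when $\beta>1$, the linear Taylor term integrates to zero.

By (1.1), $p_x(x_j)=p_0(Q(j/k))+O(k^{-\beta})$. Now $x_j-Q(j/k)=O(k^{-1-\sigma})$, the density $p_0$ is Hölder with exponent $\sigma$, and $\sigma(1+\sigma)\ge\beta$. Thus $p_x(x_j)=p_0(x_j)+O(k^{-\beta})$. The interpolation estimate in the proof of Theorem 2.3 extends this bound from the knots to $[0,1]$. $\square$

### 4.3. Appendix 3: The lower bounds on the prior

In both examples $p_0$ is a positive, strictly concave quadratic density. Its $L_1$ distance from any linear function on an interval of length $t$ is at least $ct^3$. Consequently every mixture with $k\le2\log n$ is at distance at least $c(\log n)^{-2}$ from $p_0$.

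*Type I.* Let $\pi(k)$ be geometric, and let all Dirichlet parameters equal $\alpha_k=\exp(-e^k)$. With probability tending to one the sample meets both $[0,1/4]$ and $[3/4,1]$. For $k>4$ no single $\Delta_j$ is then positive at all observations, so

$$\mathbb E\,p_W^{(n)}(Y^n)\le(2k)^n\,\mathbb E\Big(1-\sum_jW_j^n\Big)\le(2k)^n\,n\,\mathbb E\Big(1-\sum_jW_j^2\Big)\le(2k)^n\,nk\,\alpha_k .$$

For large $n$ this is at most $e^{-n}$ for all $k>2\log n$. Lemma 2.2, applied with $k=1$ to the uniform density, gives $m\ge n^{-C}$. The posterior therefore concentrates on $k\le2\log n$, and no polynomial rate holds.

*Type II.* Start with a prior satisfying (i) and (ii), where $b\ge2$. Given $k$, replace the partition by the equally spaced one with probability $1-\exp(-e^k)$. This preserves (i), (ii) and full support.

The equally spaced partition gives $p\equiv1$, so $m\ge1/2$. The set $B=\{k>2\log n,\ p\not\equiv1\}$ has prior mass at most $e^{-n^2}$, and hence

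$$E_0\,\Pi(B\mid Y^n)\le2\,\|p_0\|_\infty^n\,e^{-n^2}\longrightarrow0 .$$

Again no polynomial rate holds.
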